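\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Vcal}{\mathcal{V}}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf A One-Swap Proof of Monotonicity in the Backlog\\
for Jobs with Decaying Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Packets, test results and perishable goods can lose value while they
are being processed. Master and Bambos modeled this with a single
server which clears a finite set of jobs, choosing its rate from a
finite set so as to minimize the expected undiscounted cost. Their main
theorem says that if the holding cost is non-decreasing, then the
smallest optimal rate is non-decreasing in the number of remaining
jobs. We prove this theorem in full with a single interchange. If a
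shorter queue were served faster than a longer one, the two could swap
rates for one slot, and the only effect would be to move an unfinished
job to the queue where it is no more expensive to hold. Starting from
the Bellman equation, the proof needs no induction, no auxiliary
recursion and no appeal to Topkis's theorem. We also recover both of
their sufficient conditions for monotonicity in the residual job value.
The one for constant rewards follows from the same swap.
\end{abstract}

\section{Introduction\label{sec:intro}}
In many service systems a job is worth less the longer it takes to
finish. A wireless transmitter, for example, can spend extra power to
deliver a media packet before it becomes useless \cite{MB_HOL}. Delayed
medical tests and spoiling food raise the same trade-off between effort
and lost value. In each case one expects a larger backlog to call for
more effort.

Master and Bambos \cite{MB} confirmed this in a discrete time model
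with no arrivals, no discounting and a non-decreasing holding cost, in
which a job decays only while it is in service. Their proof introduces
increments $\delta$, partial sums $\sigma$ and a family of operators
$T_{b,v}$. A first induction rewrites the Bellman equation in terms of
$\delta$ and $\sigma$. Topkis's theorem \cite{Topkis} then shows that
the optimal rate is monotone in $\sigma$. Finally, the operators are
shown to preserve order, and a second induction shows that $\sigma$ is
monotone in the backlog. Their later treatment of packet deadlines
\cite{MB_HOL} takes the same route. We know of no other published proof
for this model.

Monotone policies also have a long history in queues without decay.
They are usually obtained by propagating properties of the value
function; see Koole \cite{Koole}. Closest to our argument in spirit is
the work of Stidham and Weber \cite{SW}, who minimize the cost of
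emptying a queue with a non-decreasing holding cost and exploit the
fact that the queue must descend one level at a time. Coupling and
interchange are standard tools as well. Examples include Hajek's proof
of threshold optimality \cite{Hajek} and the proof of the $c\mu$ rule
in \cite{BVW}; for a survey see \cite{LNT}.

In this paper, we show that one interchange replaces the whole chain of
arguments in \cite{MB}. We run two queues of different lengths on the
same noise, swap their first service rates, and look at the \emph{sum}
of their costs. Service costs and rewards cancel in this sum, and only
a comparison of two holding costs is left. The resulting inequality is
of the submodular type studied by Topkis, but it is read directly from
the system, with no study of the shape of the value function. We claim
no novelty for the interchange technique or for the three theorems,
which are those of \cite{MB}. The contribution is the proof.

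Sec.~\ref{sec:model} recalls the model, and Sec.~\ref{sec:numerical}
illustrates the swap on a small example. Sec.~\ref{sec:theory} proves
the main theorem and then the two results on the residual value.
Sec.~\ref{sec:future} discusses extensions and
Sec.~\ref{sec:conclusion} concludes.

\section{System Model and Optimal Control\label{sec:model}}
This section recalls the model of \cite{MB} together with its Bellman
equation.

Let $\Bcal=\{1,\dots,B\}$ and $\Vcal=\{1,\dots,V\}$. In state
$(b,v)\in\Bcal\times\Vcal$ there are $b$ jobs, and the head-of-line
(HOL) job has value $v$. In slot $t$ the controller picks a rate $s$
from a finite non-empty set $\Scal\subseteq[0,1]$ and pays $h(b)+c(s)$.
The service attempt succeeds if $w_t\le s$, where $w_0,w_1,\dots$ are
IID and uniform on $[0,1]$. A success earns the reward $r(v)$ and leads
to $(b-1,V)$. A failure leads to $(b,v-1)$. A job of value zero is
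ejected at once, so we treat $(b,0)$ as another name for $(b-1,V)$. The
process stops at $(0,V)$, after at most $BV$ slots.

We assume that $h$ is non-decreasing. Otherwise $h$, $c$ and $r$ may be
any real-valued functions. The further sign and monotonicity
assumptions listed in \cite{MB} play no role in the proofs, there or
here.

A policy assigns a rate to each state. Let $\Jcal(b,v)$ be the least
expected total cost, net of rewards, that a policy achieves from
$(b,v)$, with $\Jcal(0,V)=0$. The expected cost of using rate $s$ for
one slot and continuing optimally is
\begin{align}
Q(b,v,s)={}&h(b)+c(s)+s\,[\Jcal(b-1,V)-r(v)]\nonumber\\
&+(1-s)\,\Jcal(b,v-1).\label{eq:Q}
\end{align}
Like \cite{MB}, we start from the standard facts \cite{Bertsekas} that
$\Jcal(b,v)=\min_{s\in\Scal}Q(b,v,s)$ and that the policy
\begin{equation*}
\mu(b,v)=\min\argmin_{s\in\Scal}Q(b,v,s)
\end{equation*}
achieves $\Jcal$. Since $\mu$ selects the smallest minimizer,
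\begin{equation}
Q(b,v,s)\ge\Jcal(b,v),\ \text{strictly if } s<\mu(b,v).
\label{eq:opt}
\end{equation}

\section{A Numerical Example\label{sec:numerical}}
This section is for illustration only. Take $B=V=2$, $h(b)=b$,
$c(s)=4s$, $r(v)=v$ and $\Scal=\{1/4,3/4\}$. The table lists
$16\,Q(b,v,s)$, with the minima in bold.
\begin{center}
\begin{tabular}{c|cccc}
$(b,v)$ & $(1,1)$ & $(1,2)$ & $(2,1)$ & $(2,2)$\\ \hline
$s=1/4$ & \textbf{28} & \textbf{45} & \textbf{89} & 118\\
$s=3/4$ & 52 & 47 & 113 & \textbf{112}
\end{tabular}
\end{center}
Place one queue in state $(1,2)$ and another in state $(2,2)$. Giving
the fast rate to the short queue and the slow rate to the long one
costs $(47+118)/16$ in total. The opposite assignment costs
$(45+112)/16$, a saving of $1/2$.

This saving has a direct explanation. If the queues share $w_0$, the
assignment matters only when $1/4<w_0\le3/4$, which has probability
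$1/2$. In that event the job with the slow rate stays for one more
slot, and that slot is cheaper by $h(2)-h(1)=1$ in the short queue.

\section{Monotonicity of the Optimal Policy\label{sec:theory}}
The explanation just given applies to any choice of parameters, and it
proves the main theorem of \cite{MB}.

\begin{theorem}\label{thm:main}
In the model of Sec.~\ref{sec:model}, where $h$ is non-decreasing,
$\mu(b,v)\le\mu(b',v)$ for all $b<b'$ in $\Bcal$ and all $v\in\Vcal$.
\end{theorem}
\begin{proof}
Suppose instead that $s=\mu(b,v)$ exceeds $s'=\mu(b',v)$. Start a short
queue in $(b,v)$ and a long queue in $(b',v)$, driven by the same
noise. Under $\mu$ their combined expected cost is
$\Jcal(b,v)+\Jcal(b',v)$.

Now swap their rates in the first slot. The same two attempts are made,
both on jobs of value $v$, so the combined cost of this slot is
unchanged. If both HOL jobs leave or both stay, the next states are
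unchanged too, and we continue with $\mu$.

Otherwise $s'<w_0\le s$ and $v>1$. One HOL job stays, with value $v-1$,
and the swap has moved it from the long queue to the short one. Serve
it at the rates $\mu(b',\cdot)$ that it would have received in the long
queue. Its service time, service costs and reward are as before, but in
each of its slots we pay $h(b)$ in place of $h(b')\ge h(b)$. Serve all
other jobs by $\mu$. No matter when their service begins, they cost
$\Jcal(b-1,V)+\Jcal(b'-1,V)$ in expectation, as before.

So the swap does not raise the combined expected cost. Continuing
optimally after the first slot is at least as good, hence
\begin{equation*}
Q(b,v,s')+Q(b',v,s)\le\Jcal(b,v)+\Jcal(b',v).
\end{equation*}
Since $s'<\mu(b,v)$, this contradicts \eqref{eq:opt}.
\end{proof}

The other two theorems of \cite{MB} concern the dependence on $v$, and
we include them for completeness. The first is stated in terms of the
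numbers defined for $(b,v)\in\Bcal\times\Vcal$ by the recursion
\begin{equation}
\delta(b,v)=h(b)+\min_{s\in\Scal}\Big\{c(s)-s\Big[r(v)+
\sum_{i=1}^{v-1}\delta(b,i)\Big]\Big\}.\label{eq:delta}
\end{equation}
Its hypothesis is algebraic, and our proof is a condensed form of the
calculation in \cite{MB}.

\begin{theorem}\label{thm:value}
Fix $b\in\Bcal$ and put $a_v=\delta(b,v)+r(v+1)-r(v)$ for $1\le v<V$.
Then $\mu(b,\cdot)$ is non-decreasing if every $a_v\ge0$, and
non-increasing if every $a_v\le0$.
\end{theorem}
\begin{proof}
By \eqref{eq:Q}, $Q(b,v,s)-\Jcal(b,v-1)$ equals
\begin{equation*}
h(b)+c(s)-s\,[r(v)+\Jcal(b,v-1)-\Jcal(b,0)].
\end{equation*}
Minimizing over $s$ shows that the increments
$\Jcal(b,v)-\Jcal(b,v-1)$ satisfy \eqref{eq:delta}, so they equal
$\delta(b,v)$. Then \eqref{eq:Q} gives
\begin{equation*}
Q(b,v+1,s)=Q(b,v,s)+\delta(b,v)-a_v s.
\end{equation*}
In state $(b,v)$, every rate below $\mu(b,v)$ is strictly worse than
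$\mu(b,v)$. If $a_v\ge0$, it remains so in state $(b,v+1)$, and
therefore $\mu(b,v+1)\ge\mu(b,v)$. If $a_v\le0$, exchange the roles of
the two states.
\end{proof}

When the reward is constant, HOL jobs of different values differ only
in how many attempts they have left. The swap then applies again, and
it identifies the test quantity of \cite{MB} as the cost of one extra
attempt.

\begin{theorem}\label{thm:constant}
Let $r$ be equal to a constant $\bar r$, fix $b\in\Bcal$, and put
\begin{equation*}
\kappa=h(b)+\min_{s\in\Scal}\{c(s)-s\bar r\}.
\end{equation*}
Then $\mu(b,\cdot)$ is non-decreasing if $\kappa\ge0$, and
non-increasing if $\kappa\le0$.
\end{theorem}
\begin{proof}
By \eqref{eq:Q} with $v=1$, a slot with $b$ jobs at rate $\mu(b,1)$ has
expected cost $\kappa$. For $1\le v<V$, start two queues in $(b,v)$ and
$(b,v+1)$ on the same noise, and swap the first rates prescribed by
$\mu$. Because $r$ is constant, the combined cost of the first slot is
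unchanged. So is the expected cost of the jobs behind the HOL, which we
serve by $\mu$. If the two attempts have the same outcome, we continue
with $\mu$. It remains to handle the job whose attempt fails when the
other succeeds.

Suppose $\kappa\ge0$ but $\mu(b,v)>\mu(b,v+1)$. After the swap this job
has $v-1$ attempts left rather than $v$. Give it the old sequence of
rates, omitting the last one, $\mu(b,1)$. This removes a slot whose
expected cost, if reached, is $\kappa\ge0$.

Suppose $\kappa\le0$ but $\mu(b,v+1)>\mu(b,v)$. After the swap this job
has $v$ attempts left rather than $v-1$. Give it the old sequence of
rates followed by $\mu(b,1)$. This adds a slot whose expected cost, if
reached, is $\kappa\le0$.

In either case the combined expected cost does not rise, although one
queue starts with a rate below the one prescribed by $\mu$. As in
Theorem~\ref{thm:main}, this contradicts \eqref{eq:opt}.
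\end{proof}

\section{Future Work\label{sec:future}}
One extension proposed in \cite{MB} is a reward $r(b,v)$ which depends
on the job. The swap gives a sufficient condition here:
Theorem~\ref{thm:main} still holds if $d(\cdot)=r(b',\cdot)-r(b,\cdot)$
is non-negative and non-decreasing whenever $b<b'$. Indeed, the
combined reward changes only when $s'<w_0\le s$. In that event the swap
gains $d(v)$ in the first slot. It later loses $d(u)\le d(v)$ if the
moved job completes at a value $u<v$, and nothing if that job is
ejected. It would be interesting to know how far this condition can be
relaxed.

We have not treated arrivals, which are also raised in \cite{MB}. The
swap would then have to move the entire passage from one backlog level
to the level below, as considered in \cite{SW}, and conditions would be
needed to keep its cost finite.

\section{Conclusion\label{sec:conclusion}}
We have given a short proof that, in the model of Master and Bambos
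with a non-decreasing holding cost, the smallest optimal service rate
is non-decreasing in the backlog. The reason is that if one of two
equally valuable jobs must be left unfinished, it might as well be the
one in the shorter queue. For constant rewards, the same swap
determines the direction in which the optimal rate responds to the
residual value.

\end{document}
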